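# Positive solutions to systems of Sylvester-type matrix equations $\sum A_eX_{j(e)}A_e^*=E_i$ with arbitrary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when a system of real, complex or quaternion matrix equations $\sum_e A_eX_{j(e)}A_e^*=E_i$, with a plus sign in front of every term, has a positive semidefinite or a positive definite solution. We classify these systems by the graph, assumed connected, that records which unknown occurs in which equation. A size-independent criterion in terms of finitely many ranks and inertias exists exactly for the paths with at most four vertices. For the Dynkin graphs $\mathsf A_5$ and $\mathsf D_4$ we give explicit criteria with one real parameter (two for definite solutions). For every other graph there is no rank and inertia criterion with any finite number of real parameters, and both problems are polynomial-time equivalent to the feasibility of an arbitrary strict linear matrix inequality. For the chain $A_iX_iA_i^*+C_iX_{i+1}C_i^*=E_i$, $i=1,\dots,k$, the three cases are $k=1$, $k=2$ and $k\ge3$.

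## 1. Introduction

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternion algebra $\mathbb H$. We are concerned with positive semidefinite and positive definite solutions over $\mathbb F$ to the system
$$\sum_{e:\ i(e)=i}A_eX_{j(e)}A_e^*=E_i\qquad\text{for all } i. \tag{1.1}$$
The matrices $A_e$ and $E_i=E_i^*$ are given. The *graph* $\Gamma$ of the system has one vertex for each equation and one for each unknown. Each term $e$ gives an edge joining the equation $i(e)$ to the unknown $j(e)$, and multiple edges are allowed. The basic example is the chain
$$A_iX_iA_i^*+C_iX_{i+1}C_i^*=E_i,\qquad i=1,\dots,k, \tag{1.2}$$
whose graph is a path with $2k+1$ vertices.

Without positivity, chains are well understood. Baksalary and Kala [3] solved $AXB+CYD=E$. He [11] proved a conjecture from [12]: the consistency of $A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, is decided by $2k(k+1)$ rank equalities. He deduced a criterion for $\eta$-Hermitian solutions by averaging an arbitrary solution with its adjoint. Wang and Xie [19] added one-sided terms, and Roth-type criteria for coupled systems are given in [6].

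Averaging cannot produce positive solutions, and much less is known about them. Criteria are available for $AXA^*=E$ [2, 14], for $AXA^*+CYC^*=E$ [21], and for two equations in one unknown [22], which arise in statistics. All of these graphs are paths with at most three vertices. It is also known that matrix unknowns cannot always be eliminated from a matrix inequality in a dimension-free way [7, 13]. Those results do not say for which systems elimination is possible.

We answer this question for every graph. Beyond the paths with at most three vertices, exactly five connected systems have a criterion in the sense of Definition 2.1, and we give a criterion for each. Four of them need a real parameter, as the Kalman–Yakubovich–Popov lemma needs a frequency. Every remaining system is as hard as a general strict linear matrix inequality. In particular, the theorem of [11] has no analogue for positive solutions once $k\ge2$.

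Section 2 states the classification (Theorem 2.1) and the five criteria (Theorem 2.2). Sections 3 and 4 contain the proofs. Section 5 applies the results to the chain (1.2).

We write $r(A)$, $A^*$ and $A^\dagger$ for the rank, conjugate transpose and Moore–Penrose inverse of $A$, and we put $L_A=I-A^\dagger A$ and $R_A=I-AA^\dagger$. The numbers of positive and negative eigenvalues of a Hermitian matrix $H$ are $i_\pm(H)$. We use $\langle P,Q\rangle=\operatorname{Re}\operatorname{tr}(P^*Q)$ and $H[V]=\operatorname{Re}\operatorname{tr}(V^*HV)$. For tuples of matrices, traces and inner products are summed over the components. A solution is *semidefinite* if all $X_j\succeq0$, and *definite* if all $X_j\succ0$. The symbol $(M_1;M_2;\dots)$ denotes a block column, and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Background on quaternion matrices can be found in [17].

## 2. The main result

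We first say what counts as a criterion. The definition is broad, so that the negative results cover the usual kinds of solvability condition.

**Definition 2.1.** An *expression* is a formula that builds a matrix from the data $A_e,E_i$, zero matrices, constants $cI$ with $c\in\mathbb F$, and matrices $\tau_1I,\dots,\tau_pI$ with real parameters $\tau_1,\dots,\tau_p$. It may use sums, products, conjugate transposes, Moore–Penrose inverses and block matrices.

A *criterion with $p$ parameters* for $\Gamma$ consists of Hermitian expressions $H_1,\dots,H_s$, quantifiers $\mathsf Q_1,\dots,\mathsf Q_p\in\{\forall,\exists\}$ and an arbitrary set $\Omega$ of integer tuples. For data of all sizes, a solution of the required kind must exist if and only if
$$\mathsf Q_1\tau_1\cdots\mathsf Q_p\tau_p:\quad\big(\text{sizes of the data},\ i_\pm(H_1),\dots,i_\pm(H_s)\big)\in\Omega .$$
A criterion is *finite* if $p=0$.

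Since $r(M)=i_+(M^*M)$, finite criteria include all finite lists of rank equalities, identities between expressions, and inequalities $H\succeq0$.

Let $\mathsf A_n$ be the path with $n$ vertices. Let $\mathsf D_4$ and $\widetilde{\mathsf D}_4$ be the stars with three and four edges, and let $\mathsf D_5$ be $\mathsf D_4$ with one arm extended by an edge. Complexity statements refer to rational data in the Turing model, and to the following problem.

> **(LMI)** Given rational symmetric matrices $F_1,\dots,F_d$, decide whether $\sum_l x_lF_l\succ0$ for some $x\in\mathbb R^d$.

Every strict linear matrix inequality takes this form after homogenization.

**Theorem 2.1.** *Let $\Gamma$ be connected, with at least one edge. The following statements hold over each of $\mathbb R,\mathbb C,\mathbb H$, both for semidefinite and for definite solutions to (1.1).*

1. *$\Gamma$ has a finite criterion if and only if it is $\mathsf A_2$, $\mathsf A_3$ or $\mathsf A_4$.*
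2. *$\Gamma$ has a criterion with some finite number of parameters if and only if it is $\mathsf A_2,\mathsf A_3,\mathsf A_4,\mathsf A_5$ or $\mathsf D_4$. In these cases one parameter suffices for semidefinite solutions and two suffice for definite solutions, and solvability is decidable in polynomial time.*
3. *For every other fixed $\Gamma$, deciding solvability is equivalent to (LMI) under polynomial-time Turing reductions.*

The graph $\mathsf A_4$ corresponds to one system. Each of $\mathsf A_5$ and $\mathsf D_4$ corresponds to two, according to which vertices are the unknowns.

**Theorem 2.2.** *Each of the following systems has a semidefinite solution if and only if all its right-hand sides are positive semidefinite and the stated condition holds.*

*(a) For $AXA^*+CYC^*=E_0$, $BXB^*=E_1$: whenever $A^*v=B^*p$ and $C^*w=0$,*
$$0\le E_0[v]-E_1[p]\le E_0[v+w]. \tag{2.1}$$

*(b) For $A_1X_1A_1^*+C_1X_2C_1^*=E_1$, $A_2X_2A_2^*+C_2X_3C_2^*=E_2$: whenever $C_1^*v=A_2^*w$, $C_1^*v'=A_2^*w'$ and $t\in\mathbb R$,*
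$$H_1[v+tv']+H_2[tw-w']\le(1+t^2)\big(E_1[v]+E_2[w']\big), \tag{2.2}$$
*where $H_1=E_1(R_{A_1}E_1R_{A_1})^\dagger E_1$ and $H_2=E_2(R_{C_2}E_2R_{C_2})^\dagger E_2$.*

*(c) For $AXA^*+CYC^*=E_0$, $BXB^*=E_1$, $DYD^*=E_2$: whenever $A^*v=B^*p$, $C^*w=D^*q$ and $t\in\mathbb R$,*
$$E_0[v]+2t\operatorname{Re}(v^*E_0w)+E_0[w]+(t^2-1)\big(E_1[p]+E_2[q]\big)\ge0. \tag{2.3}$$

*(d) For $A_iXA_i^*=E_i$, $i=1,2,3$: whenever $A_1^*v_1+A_2^*v_2+A_3^*v_3=0$ and $t\in\mathbb R$,*
$$tE_1[v_1]+(1-t)E_2[v_2]+t(t-1)E_3[v_3]\ge0. \tag{2.4}$$

*(e) For $A_1X_1A_1^*+A_2X_2A_2^*+A_3X_3A_3^*=E$: whenever $V_1,V_2,V_3$ are two-column matrices with $A_j^*V_j=0$ and $O$ is a real $2\times2$ rotation,*
$$E[V_1+V_2]+E[V_2+V_3]+E[V_3+V_1O]\ge E[V_1]+E[V_2]+E[V_3]. \tag{2.5}$$

The same division of the Dynkin graphs occurs in the representation type of preprojective algebras [8]. We do not use that theory.

## 3. Proof of Theorem 2.2

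It suffices to treat $\mathbb F=\mathbb C$. A real system has a complex semidefinite solution only if it has a real one, namely the real part. A quaternion system becomes complex when $\mathbb H^n$ is viewed as $\mathbb C^{2n}$. Averaging a complex solution with its conjugate under right multiplication by $\mathbf j$ then gives a quaternion solution. Conditions (2.1)–(2.5) involve only real combinations of vectors, so their validity is unchanged by either passage.

We need two lemmas. The first is the matrix Fejér–Riesz theorem on the real line.

**Lemma 3.1** ([18]). *A Hermitian matrix polynomial of degree at most two that is positive semidefinite for all real $t$ has the form $(G_0+tG_1)^*(G_0+tG_1)$.*

The second is essentially the joint measurability criterion of Wolf, Perez-Garcia and Fernandez [20]. We prove it in the form required here.

**Lemma 3.2.** *Let $l_1,l_2,u_1,u_2$ be Hermitian matrices of order $n$. There is a Hermitian $x$ with $l_1,l_2\preceq x\preceq u_1,u_2$ if and only if*
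$$l_1[y+ty']+l_2[ty-y']\le(1+t^2)\big(u_1[y]+u_2[y']\big)\qquad(y,y'\in\mathbb C^n,\ t\in\mathbb R). \tag{3.1}$$

*Proof.* Necessity follows from $x[y+ty']+x[ty-y']=(1+t^2)(x[y]+x[y'])$.

The quadruples that admit an $x$ form a convex cone. It is closed because $l_1$ and $u_1$ bound $x$. By duality, we must therefore deduce from (3.1) that
$$\langle u_1,Z_1\rangle+\langle u_2,Z_2\rangle-\langle l_1,Z_3\rangle-\langle l_2,Z_4\rangle\ge0 \tag{3.2}$$
whenever all $Z_s\succeq0$ and $Z_1+Z_2=Z_3+Z_4$.

Put $G=(Z_1^{1/2}\ \ Z_2^{1/2})$. Then $(Z_3^{1/2}\ \ Z_4^{1/2})=GU$ for a unitary $U$. Hence there are orthogonal projectors $\Pi,\Pi'$ with
$$Z_1=G\Pi G^*,\quad Z_2=G(I-\Pi)G^*,\quad Z_3=G\Pi'G^*,\quad Z_4=G(I-\Pi')G^*.$$
By the two-subspace theorem [10], $\mathbb C^{2n}$ is an orthogonal sum of lines and planes invariant under both projectors. Each plane has an orthonormal basis $f,f'$ such that $\Pi$ projects onto $f$ and $\Pi'$ projects onto $f+tf'$ for some real $t$.

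A plane contributes a nonnegative amount to (3.2), by (3.1) with $y=Gf$ and $y'=Gf'$. A line contributes some $u_b[y]-l_a[y]$, which is nonnegative by (3.1) with $t=0$ or $t\to\infty$. $\square$

**Proof of Theorem 2.2.** The right-hand sides must clearly be positive semidefinite, and we assume this from now on. We record four classical facts.

**Fact 1.** *If $E\succeq0$ and $G^*G=M^*EM$, then, after zero rows are appended to $G$, there is a matrix $g$ with $g^*g=E$ and $gM=G$.*

Indeed, $E^{1/2}My\mapsto Gy$ is a well-defined isometry. Extend it to an isometry $U$ on the whole space and put $g=UE^{1/2}$.

**Fact 2.** *If $E\succeq0$ and $M^*EM=x_1+x_2$ with $x_1,x_2\succeq0$, then $E=P+Q$ with $P,Q\succeq0$, $M^*PM=x_1$ and $M^*QM=x_2$.*

Apply Fact 1 to $G=(x_1^{1/2};x_2^{1/2})$ and split the rows of $g$ accordingly.

**Fact 3** (cf. [9, 22]). *Let $P,Q\succeq0$. The equations $AXA^*=P$, $BXB^*=Q$ have a semidefinite solution if and only if $P[v]=Q[p]$ whenever $A^*v=B^*p$. In particular, $AXA^*=P$ has one if and only if $P$ vanishes on $\ker A^*$.*

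Necessity is clear. Conversely, Fact 1 gives $g_1,g_2$ with $g_1^*g_1=P$, $g_2^*g_2=Q$, and $g_1v=g_2p$ whenever $A^*v=B^*p$. Thus $(g_1\ \ g_2)=g(A^*\ \ B^*)$ for some $g$, and $X=g^*g$ is a solution.

**Fact 4** (cf. [1]). *Let $E\succeq0$ and $H=E(R_AER_A)^\dagger E$. Then $0\preceq H\preceq E$. Moreover, $H\preceq P\preceq E$ if and only if $P\succeq0$ and $E-P=AXA^*$ for some $X\succeq0$.*

We have $H=E^{1/2}\Pi E^{1/2}$, where $\Pi$ projects onto $E^{1/2}\ker A^*$. So $E-H$ vanishes on $\ker A^*$, and Fact 3 gives one implication. For the other, write $P=E^{1/2}TE^{1/2}$ with $0\preceq T\preceq I$. Since $E-P$ vanishes on $\ker A^*$, we get $T\Pi=\Pi$, and hence $T\succeq\Pi$.

We now treat the five systems in turn.

**Step 1: system (a).** For a solution, $E_0[v]-E_1[p]=Y[C^*(v+w)]$, which gives (2.1).

Conversely, on the space of admissible triples $(v,p,w)$, condition (2.1) splits $E_0[v+w]$ into two nonnegative forms, the second being $E_0[v]-E_1[p]$. Fact 2 gives $E_0=P+Q$ with $P,Q\succeq0$, $P[v]=E_1[p]$ and $Q[w]=0$. Fact 3 supplies $X$ and $Y$.

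**Step 2: system (b).** Let $\mathcal K=\{(v,w):C_1^*v=A_2^*w\}$. By Facts 3 and 4, a solution exists if and only if there are $P,Q$ with
$$H_1\preceq P\preceq E_1,\qquad H_2\preceq Q\preceq E_2,\qquad P[v]=Q[w]\ \text{ on }\mathcal K.$$
By Fact 2, applied to $E_1-H_1$ and $E_2-H_2$, this holds if and only if some Hermitian form on $\mathcal K$ lies above $H_1[v]$ and $H_2[w]$ and below $E_1[v]$ and $E_2[w]$. Lemma 3.2 turns this into (2.2).

**Step 3: system (c).** Denote the left side of (2.3) by $\Phi_t(y,y')$, where $y=(v,p)$ and $y'=(w,q)$. For a solution it equals $X[A^*(tv+w)]+Y[C^*(v+tw)]$, which is nonnegative.

Conversely, Lemma 3.1 gives linear maps $a,b,c,d$ with $\Phi_t=\|(ta+c)y+(b+td)y'\|^2$. Since $\Phi_t(y,y')=\Phi_{-t}(-y,y')$, averaging yields
$$\Phi_t=\|t\,ay+by'\|^2+\|cy+t\,dy'\|^2.$$
The coefficient of $t^2$ shows that $\|ay\|^2=E_1[p]$ and $\|dy'\|^2=E_2[q]$. Also $\Phi_1=E_0[v+w]$. Fact 2 therefore gives $E_0=P+Q$ with $P,Q\succeq0$, $P[v]=E_1[p]$ and $Q[w]=E_2[q]$. Now apply Fact 3 twice.

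**Step 4: system (d).** For a solution, the left side of (2.4) is $X[A_2^*v_2+tA_3^*v_3]\ge0$.

Conversely, by Lemma 3.1 the left side equals $\|G_2v+tG_3v\|^2$ on the space of admissible $v=(v_1,v_2,v_3)$. Put $G_1=-G_2-G_3$. The values at $t=0,1$ and the leading coefficient show that $\|G_iv\|^2=E_i[v_i]$ for each $i$. Fact 1 gives $g_i$ with $g_i^*g_i=E_i$ and $g_iv_i=G_iv$. Thus $\sum g_iv_i=0$ whenever $\sum A_i^*v_i=0$. So $g_i=gA_i^*$ for a single matrix $g$, and $X=g^*g$ is a solution.

**Step 5: system (e).** For a solution, put $P_j=A_jX_jA_j^*$. The difference of the two sides of (2.5) is
$$P_3[V_1+V_2]+P_1[V_2+V_3]+P_2[V_3+V_1O]\ge0.$$

Conversely, take $V_j=v_j\xi$, where $v_j\in\ker A_j^*$ and $\xi$ is a unit row eigenvector of $O$. Then (2.5) says that
$$\Phi_z(v)=\sum_jE[v_j]+2\operatorname{Re}\big(v_1^*Ev_2+v_2^*Ev_3+z\,v_3^*Ev_1\big)\ge0\qquad(|z|=1).$$
Substitute $z=(1+\mathbf it)/(1-\mathbf it)$ and apply Lemma 3.1 to $(1+t^2)\Phi_z$. This gives $\Phi_z(v)=\|Gv+zG'v\|^2$ for $|z|=1$. Comparing coefficients and polarizing, we get
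$$\|Gv\|^2+\|G'v\|^2=\Phi_0(v),\qquad (Gv)^*G'v'=v_3^*Ev_1'. \tag{3.3}$$

Let $\Pi$ project onto $\{G'v':v_1'=0\}$, which is orthogonal to the image of $G$. Replacing $G$ by $G+\Pi G'$ and $G'$ by $(I-\Pi)G'$ preserves (3.3). We may therefore write
$$Gv=av_1+bv_2+cv_3,\qquad G'v=a'v_1,$$
and (3.3) gives $a^*a'=0$, $b^*a'=0$ and $a^*c=0$.

Since $\Phi_1(v)=E[v_1+v_2+v_3]$, Fact 1 gives $g$ with $g^*g=E$ and
$$g(v_1+v_2+v_3)=(a+a')v_1+bv_2+cv_3.$$
Let $\Pi_2$ and $\Pi_3$ project onto the images of $a'$ and $a$, respectively, and put $\Pi_1=I-\Pi_2-\Pi_3$. The matrices $g^*\Pi_jg$ are positive semidefinite and sum to $E$, and the $j$th one vanishes on $\ker A_j^*$. Fact 3 completes the proof. $\square$

## 4. Proof of Theorem 2.1

Write (1.1) as $\Lambda X=E$. The adjoint map is $(\Lambda^*Y)_j=\sum_{j(e)=j}A_e^*Y_{i(e)}A_e$. Clearly,
$$\Lambda X=E\text{ has a definite solution}\iff\Lambda X=E-\delta\Lambda I\text{ has a semidefinite one for some }\delta>0, \tag{4.1}$$
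and then every smaller $\delta>0$ also works.

The first two lemmas limit what a criterion can detect.

**Lemma 4.1.** *Fix a Hermitian expression $H$. Suppose that its input matrices have sizes at most $n$ and depend affinely on some real variables. Then $i_\pm(H)$ are determined by the signs of $O(n)$ polynomials of degree $O(n)$ in these variables. If there is only one variable, then $i_\pm(H)$ are locally constant outside a set of $O(n)$ points.*

*Proof.* For every expression $B$ there is a block matrix $M$ such that
$$y=Bx\iff M(x;y;z)=0\ \text{ for some } z.$$
Here $M$ has a fixed number of blocks, each of which is zero, a constant scalar matrix, an input, or the conjugate transpose of an input. This follows by induction, simultaneously for $B$ and $B^*$. Sums, products and block matrices only need auxiliary vectors. For the inverse, $y=B^\dagger x$ holds if and only if $y\in\operatorname{im}B^*$ and $B^*(By-x)=0$.

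Take $B=H$, and let $\Theta$ be the matrix of the form $x^*y+y^*x$. Its restriction to $\ker M$ has the same $i_\pm$ as $H$. The inertia formula for a form restricted to a kernel [5] gives
$$i_\pm(H)=i_\pm\begin{pmatrix}\Theta&M^*\\M&0\end{pmatrix}-i_\pm\begin{pmatrix}0&M^*\\M&0\end{pmatrix}.$$
The real representations of these two matrices are symmetric, affine in the variables, and of order $O(n)$. By Descartes' rule, their inertias are determined by the signs of the coefficients of their characteristic polynomials. In one variable, each has constant rank outside the zeros of one nonzero minor, and its inertia is locally constant there. $\square$

**Lemma 4.2.**

*(i) ([4, Chapter 14], [16]) Consider a first-order formula over $\mathbb R$ in prenex form, with a fixed number of variables, whose atoms are sign conditions on polynomials of degree at most $D$ over a field $\Bbbk\subseteq\mathbb R$. It is equivalent to a quantifier-free formula in polynomials over $\Bbbk$ of degree $D^{O(1)}$. Such sentences over $\mathbb Q$ are decidable in polynomial time, provided that their Boolean part can be evaluated in polynomial time.*

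*(ii) ([15]) If an instance of (LMI) is feasible, then $\sum x_lF_l\succeq I$ for some $x$ with $\sum|x_l|\le2^{2^\kappa}$, where $\kappa$ is a fixed polynomial in the bit size of the instance.*

The data in all our constructions will be real. Taking real parts of solutions shows that we may then work over $\mathbb R$.

**Lemma 4.3.** *Let $E=\Lambda X^0$, and let $\mathcal W$ be the cone of positive semidefinite tuples in $\operatorname{im}\Lambda^*$. A semidefinite solution exists if and only if $\langle X^0,W\rangle\ge0$ for all $W\in\mathcal W$. A definite solution exists if and only if $\langle X^0,W\rangle>0$ for all nonzero $W\in\mathcal W$.*

*Proof.* Every solution $X$ satisfies $\langle X,W\rangle=\langle X^0,W\rangle$, so both conditions are necessary. The second is sufficient by separation of the affine space $X^0+\ker\Lambda$ from the open cone of definite tuples.

The first is sufficient by the bipolar theorem, once we know that $\Lambda$ maps the semidefinite cone onto a closed set. Let $\Pi_j$ project onto $\sum_{j(e)=j}\operatorname{im}A_e^*$. Replacing $X_j$ by $\Pi_jX_j\Pi_j$ does not change $\Lambda X$. On semidefinite tuples of this form, $\operatorname{tr}\Lambda X\ge c\operatorname{tr}X$ with a fixed $c>0$. Closedness follows by compactness. $\square$

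Call a connected graph *large* if it is not one of the graphs listed in Theorem 2.1(2).

**Lemma 4.4.** *For every large $\Gamma$ there is a graph $\Gamma'$ of type $\mathsf A_6$, $\mathsf D_5$ or $\widetilde{\mathsf D}_4$ with the following property. Any system with graph $\Gamma'$ can be turned into one with graph $\Gamma$, by forming block matrices in a fixed way, without changing semidefinite or definite solvability.*

*Proof.* A large tree contains one of these graphs. If $\Gamma$ has a cycle, possibly a double edge, wind $\mathsf A_6$ around it. In both cases we obtain a graph map $\Gamma'\to\Gamma$ that preserves the two kinds of vertices and is injective on the edges at each vertex.

Let $E_i$ be the direct sum of the $E_{i'}$ with $i'\mapsto i$. Let $A_e$ have the block $A_{e'}$ in position $(i(e'),j(e'))$ for each $e'\mapsto e$, and zeros elsewhere. Vertices with no preimage get size one and zero data.

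Each block row and each block column of $A_e$ contains at most one $A_{e'}$. Hence a solution for $\Gamma'$ gives a block diagonal solution for $\Gamma$. Conversely, the diagonal blocks of any solution for $\Gamma$ solve the system for $\Gamma'$. $\square$

Counting the choices of which vertices are unknowns, we are left with four systems of type $\mathsf A_5$ or $\mathsf D_4$ and five of type $\mathsf A_6$, $\mathsf D_5$ or $\widetilde{\mathsf D}_4$. In each of them we encode the equations
$$SZ=ZS,\qquad PZQ^*=0 \tag{4.2}$$
for a real symmetric matrix $Z$. Here $S$ is diagonal of order $\nu$ with $0\prec S\prec I$, and $P,Q$ are real matrices with $\nu$ columns. For $\mathsf A_5$ and $\mathsf D_4$ we require $P=Q=0$.

**Lemma 4.5.** *For each of the nine systems there are coefficients $A_e$, matrices $N_j$ and a linear map $W\mapsto Z(W)$ with the following properties, where*
$$\mathcal V=\{W\in\operatorname{im}\Lambda^*:\ R_{N_j}W_j=0\text{ for all }j\}.$$

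*(i) $Z(W)$ is a principal submatrix of $W_1$, or a sum of two principal submatrices.*

*(ii) If $W\in\mathcal V$, then $Z(W)$ satisfies (4.2). If moreover $Z(W)=0$, then $\operatorname{tr}W=0$.*

*(iii) Every solution $Z\succeq0$ of (4.2) equals $Z(W)$ for some positive semidefinite $W\in\mathcal V$.*

*Proof.* Except in Case 3, the coefficients are specified by labels. We take spaces $U_1,U_2,\dots$, whose dimensions are dictated by the matrices $N_j$ below. A vertex with label $124$, say, carries the space $U_1\oplus U_2\oplus U_4$. Each $A_e$ is the identity on the summands common to its two ends and is zero otherwise. We write $X_j(\cdot)$ for a labelled unknown and $\mathsf e(\cdot)$ for a labelled equation.

If $W=\Lambda^*Y$, the block $W_j^{bb'}$ is the sum of the blocks $Y_i^{bb'}$ over those neighbours $i$ of $j$ whose labels contain both $b$ and $b'$. Different pairs $\{b,b'\}$ are independent. This gives the relations listed below, which define $\operatorname{im}\Lambda^*$.

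Every $N_j$ has full column rank, so $R_{N_j}W_j=0$ means that $W_j=N_jT_jN_j^*$ for a unique symmetric $T_j$. Except in Cases 4 and 9, $Z=Z(W)$ is the leading $\nu\times\nu$ block of $W_1$. Note that $ZS$ is symmetric exactly when $SZ=ZS$. In that case $Z\succeq0$ implies $ZS\succeq0$ and $Z(I-S)\succeq0$.

*Case 1: $\mathsf A_5$ with two unknowns.* Use the path
$$\mathsf e(1)-X_1(12)-\mathsf e(12)-X_2(12)-\mathsf e(2).$$
The only relation is $W_1^{12}=W_2^{12}$. With $N_1=(I;S)$ and $N_2=(I;I)$, we have $T_1=Z$, and the relation reads $T_2=ZS$.

*Case 2: $\mathsf A_5$ with three unknowns.* Use
$$X_1(1)-\mathsf e(12)-X_2(123)-\mathsf e(13)-X_3(1),$$
with $\dim U_1=2\nu$ and $\dim U_2=\dim U_3=\nu$. The relations are $W_2^{11}=W_1+W_3$ and $W_2^{23}=0$. Take $N_1=(I;S)$, $N_2=(I_{2\nu};I_{2\nu})$ and $N_3=(I;-I)$. Then $T_1=Z$, and the relations read $T_2=W_1+W_3$ and $T_3=ZS$.

*Case 3: $\mathsf D_4$ with one unknown.* Use the coefficients $(I\ \ 0)$, $(0\ \ I)$ and $(I\ \ I)$. The only relation is that $W_1^{12}$ is symmetric. With $N_1=(I;S)$, it reads $SZ=ZS$.

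*Case 4: $\mathsf D_4$ with one equation.* Join $\mathsf e(123)$ to $X_1(12)$, $X_2(23)$ and $X_3(13)$. The relations say that diagonal blocks with the same index agree. Take $N_1=N_2=(I;I)$ and $N_3=(I;O)$, with the orthogonal matrix
$$O=(I+S\otimes J)^{-1}(I-S\otimes J).$$
The relations read $T_1=T_2=T_3=:T$ and $OTO^*=T$. So $T$ commutes with $S\otimes J$, hence with $S^2\otimes I_2$, and hence with $S\otimes I_2$. Let $Z(W)$ be the partial trace of $W_1^{11}$ over the factor $\mathbb R^2$. Then (i) and (ii) hold. For (iii), take $T=\frac12Z\otimes I_2$.

*Case 5: $\mathsf A_6$.* Use
$$X_2(12)-\mathsf e(123)-X_1(1234)-\mathsf e(124)-X_3(12)-\mathsf e(2).$$
The relations are $W_1^{1b}=W_2^{1b}+W_3^{1b}$ for $b=1,2$, and $W_1^{34}=0$. Take $N_1=(I;S;P;Q)$, $N_2=(I;I)$ and $N_3=(I;0)$. Then $T_1=Z$, and the relations read $T_2=ZS$, $T_3=Z(I-S)$ and $PZQ^*=0$.

*Case 6: $\mathsf D_5$ branching at an unknown.* Join $X_1(1234)$ to $\mathsf e(13)$, $\mathsf e(23)$ and $\mathsf e(124)$, and join the last equation to $X_2(12)$. The relations are $W_1^{12}=W_2^{12}$ and $W_1^{34}=0$. Take $N_1=(I;S;P;Q)$ and $N_2=(I;I)$. Then $T_1=Z$, and the relations read $T_2=ZS$ and $PZQ^*=0$.

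*Case 7: $\mathsf D_5$ branching at an equation.* Join $\mathsf e(1234)$ to $X_1(123)$, $X_2(14)$ and $X_3(234)$, and join $X_3$ to $\mathsf e(3)$. The relations are
$$W_1^{11}=W_2^{11},\qquad W_2^{44}=W_3^{44},\qquad W_1^{22}=W_3^{22},\qquad W_1^{23}=W_3^{23}.$$
Take $N_1=(I;M_1;M_2)$, $N_2=(I;I)$ and $N_3=(M_3;M_4;I)$, where
$$M_1=\begin{pmatrix}0&0&I&0&0\\I&0&0&0&0\\0&0&0&P&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0&0&0&0\\0&I&0&0&0\\0&0&0&Q&0\end{pmatrix},$$
$$M_3=\begin{pmatrix}I&I&0&0&0\\0&0&0&I&0\\0&0&0&0&I\end{pmatrix},\qquad M_4=\begin{pmatrix}S&-I&0&0&0\\0&0&0&0&0\\0&0&0&0&0\end{pmatrix}.$$
The relations read $T_1=T_2=T_3=:T$ and
$$M_1TM_1^*=M_3TM_3^*,\qquad M_1TM_2^*=M_3TM_4^*.$$
The diagonal blocks of these two equations show that the $(1,2)$ block of $T$ is zero, that $PZQ^*=0$, and that the diagonal blocks of $T$ are
$$Z,\quad ZS,\quad Z+ZS,\quad Z,\quad PZP^*.$$
No other blocks enter $\operatorname{tr}W$, so (ii) holds. The block diagonal matrix with these five blocks satisfies both equations, which gives (iii).

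*Case 8: $\widetilde{\mathsf D}_4$ with one unknown.* Join $X_1(123456)$ to $\mathsf e(135)$, $\mathsf e(146)$, $\mathsf e(236)$ and $\mathsf e(245)$. The relations are $W_1^{12}=0$, $W_1^{34}=0$ and $W_1^{56}=0$. With
$$N_1=\big((I\ \ 0);(0\ \ I);(I\ \ I);(S\ \ {-I});(P\ \ 0);(Q\ \ 0)\big),$$
they read $T_1=\operatorname{diag}(Z,ZS)$ and $PZQ^*=0$.

*Case 9: $\widetilde{\mathsf D}_4$ with one equation.* Join $\mathsf e(12345)$ to $X_1(124)$, $X_2(235)$, $X_3(13)$ and $X_4(45)$. The relations say that diagonal blocks with the same index agree. Put $K_\pm=(P;\pm Q)\otimes I_2$ and take
$$N_1=(I;I;K_+),\quad N_2=(I;I;K_-),\quad N_3=(I;O),\quad N_4=(I;I).$$
We obtain the relations of Case 4 together with $T_4=K_+TK_+^*=K_-TK_-^*$. The last equality means $(P\otimes I_2)T(Q\otimes I_2)^*=0$. Define $Z(W)$ as in Case 4. On $\mathcal V$, the trace of $W$ is a linear function of the partial trace of $T$, so (i)–(iii) follow as before. $\square$

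The next lemma shows that (4.2) can express arbitrary homogeneous linear conditions.

**Lemma 4.6.** *Given rational symmetric $n\times n$ matrices $F_1,\dots,F_d$, one can construct rational $S,P,Q$ in polynomial time so that the symmetric solutions of (4.2) are exactly the matrices $I\otimes Z_0$, where $Z_0$ is symmetric and $\operatorname{tr}(F_lZ_0)=0$ for all $l$.*

*Proof.* Take $\mu\ge dn+2$, and view $\mathbb R^{\mu^2}$ as the space of functions of $(\alpha,\beta)\in\{1,\dots,\mu\}^2$. Let $\mathcal P$ be spanned by the functions of $\alpha$ alone and the function $\delta_{\alpha\beta}$. Let $\mathcal Q$ consist of the functions of $\beta$ alone with sum zero. Then $\mathcal P\perp\mathcal Q$, and $(\mathcal P+\mathcal Q)^\perp$ has dimension at least $\mu^2-2\mu\ge dn$. In this complement, compute two biorthogonal families of rational vectors $h_{ls}$ and $h'_{ls}$, where $l\le d$ and $s\le n$.

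Let $S=S_0\otimes I_n$, where $S_0$ is diagonal of order $\mu^2$ with distinct entries in $(0,1)$. Let $\Sigma_l$ be a set containing the indices of the nonzero rows of $F_l$. The matrices $P$ and $Q$ have block rows $p^*\otimes I_n$ and $q^*\otimes I_n$, with $p$ and $q$ running through bases of $\mathcal P$ and $\mathcal Q$. For each $l$, they also have the respective rows
$$\sum_{s\in\Sigma_l}h_{ls}^*\otimes e_s^*\qquad\text{and}\qquad\sum_{s\in\Sigma_l}(h_{ls}')^*\otimes e_s^*F_l, \tag{4.3}$$
where $e_1,\dots,e_n$ is the standard basis.

The equation $SZ=ZS$ means that $Z=\bigoplus Z_{\alpha\beta}$. The first blocks of $PZQ^*=0$ say that $\sum p(\alpha,\beta)q(\beta)Z_{\alpha\beta}=0$. Functions of $\alpha$ show that $Z_{\alpha\beta}$ does not depend on $\beta$, and $p=\delta_{\alpha\beta}$ shows that all $Z_{\beta\beta}$ agree. So $Z=I\otimes Z_0$. For such $Z$, orthogonality makes every entry of $PZQ^*$ zero, except that the two rows (4.3) produce the entry $\operatorname{tr}(F_lZ_0)$. $\square$

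We can now prove the classification, in five steps.

**Proof of Theorem 2.1.**

**Step 1. The criteria and algorithms exist.** Each condition in Theorem 2.2 says that a Hermitian expression $H$ is nonnegative on the kernel of an expression $M$, that is, $i_-(L_MHL_M)=0$. In (2.5) it is enough, by continuity, to take $O=(I+tJ)^{-1}(I-tJ)$ with $t\in\mathbb R$. So, for semidefinite solutions, $\mathsf A_4$ has a finite criterion, and $\mathsf A_5$ and $\mathsf D_4$ have criteria with one parameter. By (4.1), one more parameter suffices for definite solutions.

For $\mathsf A_4$ this extra parameter can be removed. Each condition there has the form $H(E)\succeq0$, where $H$ is linear in $E$ and $H(\Lambda I)\succeq0$. Hence $H(E-\delta\Lambda I)\succeq0$ for all small $\delta>0$ if and only if
$$H(E)\succeq0\quad\text{and}\quad r\big(H(E)\big)=r\big(H(E+\Lambda I)\big).$$
The shorter paths are obtained by setting some of the data equal to zero.

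For rational data, the characteristic polynomials in Lemma 4.1 involve at most two parameters and can be computed in polynomial time. Lemma 4.2(i) then gives a polynomial-time algorithm.

**Step 2. $\mathsf A_5$ and $\mathsf D_4$ have no finite criterion.** For $m\ge1$ and $0<t<m^2+m$, apply Lemma 4.5 to
$$S(t)=(m+1)^{-2}\operatorname{diag}\big(t+1,\dots,t+m,\ 2m,3m,\dots,(m+1)m\big).$$
Let $\mathbf 1$ be the all-ones vector. By Lemma 4.5(i), there is a constant semidefinite tuple $D$ with $\langle D,W\rangle=Z(W)[\mathbf 1]$. Put $X_j^0=R_{N_j}+D_j$ and $E(t)=\Lambda X^0$.

By Lemmas 4.3 and 4.5, the system has no definite solution exactly when some nonzero $Z\succeq0$ commutes with $S(t)$ and satisfies $Z\mathbf 1=0$. Such a $Z$ exists if and only if $S(t)$ has a repeated diagonal entry. This happens precisely at the $m^2$ integers $t=m,\dots,m^2+m-1$.

The data are fixed expressions in matrices of size $O(m)$ that are affine in $t$. By Lemma 4.1, the answer of a finite criterion would be locally constant outside $O(m)$ points. This is impossible for large $m$.

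For semidefinite solutions, use $E(t)-\delta\Lambda I$. By (4.1), for small $\delta>0$ this system is solvable at all half-integers in the interval and at none of the $m^2$ integers above. The bound in Lemma 4.1 does not depend on $\delta$, so the same contradiction follows.

**Step 3. Large graphs have no criterion.** By Lemma 4.4, we may assume that we are in one of Cases 5–9. Given $F_1,\dots,F_d$, apply Lemmas 4.6 and 4.5, and put $X^0_j=R_{N_j}$ and $E=\Lambda X^0$.

By Lemma 4.3, there is no definite solution exactly when some nonzero $Z_0\succeq0$ is orthogonal to all $F_l$. By separation, we conclude that
$$\Lambda X=E\text{ has a definite solution}\iff\textstyle\sum x_lF_l\succ0\text{ for some }x. \tag{4.4}$$
In particular, (LMI) reduces to definite solvability in polynomial time. The construction and (4.4) remain valid for real $F_l$.

Let $p_1,\dots,p_m$ be the first $m$ primes. Apply (4.4) to the standard inequalities
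$$\begin{pmatrix}x_0&x_l\\x_l&p_lx_0\end{pmatrix}\succ0\quad(l=1,\dots,m),\qquad x_1+\dots+x_m-tx_0>0.$$
They are feasible if and only if $t<\theta_m:=\sqrt{p_1}+\dots+\sqrt{p_m}$. The resulting matrices $N_j$ have size $m^{O(1)}$ and are affine in $t$, with rational coefficients.

Suppose that there is a criterion for definite solutions. Let $\Bbbk\subset\mathbb R$ be the field generated by the real components of its finitely many constants. By Lemmas 4.1 and 4.2(i), the interval $(-\infty,\theta_m)$ is described by sign conditions on polynomials over $\Bbbk$ of degree $m^{O(1)}$. Its endpoint must be a root of a nonzero one among them, so $[\Bbbk(\theta_m):\Bbbk]\le m^{O(1)}$.

However, $\theta_m$ has degree $2^m$ over $\mathbb Q$, and hence over every purely transcendental extension of $\mathbb Q$. The field $\Bbbk$ has some finite degree $c$ over such an extension. Thus $[\Bbbk(\theta_m):\Bbbk]\ge2^m/c$, a contradiction.

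By (4.1), a criterion for semidefinite solutions would give one for definite solutions. So none exists either.

**Step 4. For large graphs, (LMI) reduces to semidefinite solvability.** We first need a quantitative form of the construction in Step 3. For $W\in\mathcal W$, let $Z_0\succeq0$ be the leading $n\times n$ block of $Z(W)$, and put $\pi=\sum_j\langle R_{N_j},W_j\rangle$. We claim that
$$|\operatorname{tr}(F_lZ_0)|\le C\,\pi^{1/2}\Big(\pi+\sum_{s\in\Sigma_l}(Z_0)_{ss}\Big)^{1/2} \tag{4.5}$$
for an integer $C\ge1$ that is computable in polynomial time.

The functional $\operatorname{tr}(F_lZ_0)$ vanishes on $\mathcal V$. On $\operatorname{im}\Lambda^*$ it is therefore a linear combination of the entries of the matrices $R_{N_j}W_j$. Similarly, by Lemmas 4.5(ii) and 4.6, $\operatorname{tr}W$ is a linear combination of these entries and those of $Z_0$. The coefficients are found by solving rational linear systems.

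For $W\in\mathcal W$, each entry of $R_{N_j}W_j$ has absolute value at most $(\pi\operatorname{tr}W)^{1/2}$. Hence, for a constant $C_1$ computable in polynomial time,
$$|\operatorname{tr}(F_lZ_0)|\le C_1(\pi\operatorname{tr}W)^{1/2},\qquad\operatorname{tr}W\le C_1\operatorname{tr}Z_0+C_1(\pi\operatorname{tr}W)^{1/2}.$$
The second inequality gives $\operatorname{tr}W\le2C_1\operatorname{tr}Z_0+C_1^2\pi$. This proves (4.5) with the sum taken over all $s$.

To restrict the sum, mark with $s$ each row and column of $S,P,Q$ that belongs to the $s$th coordinate of the factor $\mathbb R^n$, and mark the rows (4.3) with $F_l$. The rows and columns of $N_j$ and $W_j$ inherit these marks. Fix $l$, and delete all rows and columns whose mark is neither $F_l$ nor an element of $\Sigma_l$.

The remaining matrices $N_j'$ form the same construction for the single matrix $F_l$ restricted to $\Sigma_l$. The remaining tuple $W'$ is semidefinite and satisfies the relations of that construction. A retained row of $N_j$ vanishes in the deleted columns, so the deletion maps $\operatorname{im}N_j$ into $\operatorname{im}N_j'$. If $W_j=\sum ww^*$, then $\langle R_{N_j},W_j\rangle=\sum\operatorname{dist}(w,\operatorname{im}N_j)^2$. The deletion therefore does not increase $\pi$. The estimate already proved, applied to $W'$, gives (4.5).

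Now take an instance $F_1,\dots,F_d$ of (LMI). Let $\rho=2^{2^\kappa}$ be the bound in Lemma 4.2(ii), and put $\ell=\kappa+2$. We use Khachiyan's device of repeated squaring. On symmetric matrices
$$Z_0=\begin{pmatrix}B&*\\ *&G\end{pmatrix},\qquad G=(G_{ss'})_{s,s'=0}^{\ell},$$
impose the linear conditions
$$\operatorname{tr}(F_lB)=0,\qquad G_{11}=81G_{00},\qquad G_{ss}=G_{0,s+1}\ \ (1\le s<\ell),\qquad\operatorname{tr}B=G_{\ell\ell}. \tag{4.6}$$
Apply Lemmas 4.6 and 4.5 to these conditions, with each set $\Sigma$ consisting of the indices that occur in the corresponding condition. Let $C$ be the constant in (4.5) for this enlarged family. Let $D$ be the tuple with $\langle D,W\rangle=G_{00}$, and put
$$X_j^0=R_{N_j}-C^{-2}D_j,\qquad E=\Lambda X^0.$$
By Lemma 4.3, a semidefinite solution exists if and only if $\pi\ge C^{-2}G_{00}$ on $\mathcal W$.

Suppose that the instance is infeasible. Then some nonzero $B\succeq0$ is orthogonal to all $F_l$. Take $G=gg^*$ with $g=(1;9;9^2;9^4;\dots)$, and scale $B$ so that $\operatorname{diag}(B,G)$ satisfies (4.6). Lemma 4.5(iii) gives $W\in\mathcal W$ with $\pi=0$ and $G_{00}=1$. So there is no semidefinite solution.

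Suppose next that the instance is feasible, but there is no semidefinite solution. Then some $W\in\mathcal W$ has $G_{00}=1$ and $\pi<C^{-2}$. By (4.5), each condition in (4.6) fails by at most $\big(1+\sum_{s\in\Sigma}(Z_0)_{ss}\big)^{1/2}$. Put $g_s=G_{ss}^{1/2}$ and $b=\operatorname{tr}B$.

The second condition gives $81\le g_1^2+(2+g_1^2)^{1/2}$, so $g_1\ge8$. Since $|G_{0,s+1}|\le g_{s+1}$, the third gives
$$g_s^2\le g_{s+1}+(2+g_s^2+g_{s+1}^2)^{1/2}\le2g_{s+1}+g_s+2.$$
By induction, $g_{s+1}\ge g_s^2/4$, and hence $g_\ell\ge4\cdot2^{2^{\ell-1}}=4\rho^2$. The fourth condition gives $g_\ell^2\le b+(1+b+g_\ell^2)^{1/2}$, so $b\ge g_\ell\ge4\rho^2$.

On the other hand, with $x$ as in Lemma 4.2(ii), the first condition gives
$$b\le\sum_lx_l\operatorname{tr}(F_lB)\le\rho(1+b)^{1/2},$$
so $b\le2\rho^2$. This contradiction shows that a semidefinite solution exists exactly when the instance is feasible.

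**Step 5. Both problems reduce to (LMI).** For definite solutions, solve $\Lambda X=E$ by Gaussian elimination, pass to real representations, and homogenize.

For semidefinite solutions, take the projectors $\Pi_j$ from the proof of Lemma 4.3. Consider the rational subspace of pairs $(X,x_0)$ with $\Lambda X=x_0E$ and $X_j=\Pi_jX_j\Pi_j$. A semidefinite pair in this subspace with $x_0=0$ is zero. So a semidefinite solution exists if and only if the subspace contains a nonzero semidefinite element. In the real representation, this holds if and only if the orthogonal complement of the subspace contains no definite matrix. One instance of (LMI) decides this. $\square$

## 5. Solvability conditions to the system (1.2)

We now apply the classification to the chain.

**Theorem 5.1.** *Consider the system (1.2) over $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

1. *For $k=1$, a semidefinite solution exists if and only if*
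$$E_1\succeq0\qquad\text{and}\qquad r\begin{pmatrix}A_1&E_1\\0&C_1^*\end{pmatrix}=r(A_1)+r(C_1).$$
2. *For $k=2$, a semidefinite solution exists if and only if $E_1,E_2\succeq0$ and (2.2) holds. There is no finite criterion for semidefinite or for definite solutions, but both problems are decidable in polynomial time.*
3. *For each fixed $k\ge3$, neither problem has a criterion with finitely many parameters, and both are polynomial-time equivalent to (LMI).*

*Proof.* The graph is $\mathsf A_{2k+1}$, so parts 2 and 3 follow from Theorems 2.1 and 2.2(b).

Part 1 is the known case [21]. To recover it, take $B=0$ and a zero second right-hand side in Theorem 2.2(a). Condition (2.1) becomes $2\operatorname{Re}(v^*E_1w)+E_1[w]\ge0$ for all $v\in\ker A_1^*$ and $w\in\ker C_1^*$. Scaling $v$ shows that this means $R_{A_1}E_1R_{C_1}=0$, which is the stated rank equality. $\square$

Theorem 5.1 also applies to the quaternion system $A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i$ of [11], where $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ and $A^{\eta*}=-\eta A^*\eta$. Right multiplication by $\eta$ turns it into (1.2), with unknowns $X_i\eta$ and right-hand sides $E_i\eta$. The matrix $X\eta$ is Hermitian exactly when $X=-X^{\eta*}$. So the same three cases govern the $\eta$-skew-Hermitian solutions with $X_i\eta\succeq0$ or $X_i\eta\succ0$.

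Finally, the coefficients in Case 8 of Lemma 4.5 only select coordinates. Hence completing a partial symmetric matrix to a positive definite or semidefinite one is polynomial-time equivalent to (LMI), already when the specified entries form a union of four principal submatrices. With three principal submatrices the pattern is chordal, and the criterion of [9] applies.
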